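# The Pivot Sign Distribution of Wishart and Gaussian Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The index of a Hermitian matrix equals the number of positive pivots met in Gaussian elimination. We ask which pivots these are. For shifted Wishart ensembles with $p$ degrees of freedom and any Dyson index $\beta>0$, we find the exact probability of every set of positions. It is the weight of a discrete Coulomb gas of $p$ charges, summed over $\beta/2$ consecutive sites for each charge, where a sum with a non-integer number of terms is an explicit integral. For even $\beta$, the positive pivots are thus the rounded positions of a lattice gas. The Gaussian ensembles are obtained as the limit $p\to\infty$. We deduce that the indices of all corners of a Gaussian symplectic matrix are jointly distributed as the halved indices, rounded down, of the odd corners of a Gaussian orthogonal matrix. Explicit Pfaffians determine both laws.

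---

Counting the eigenvalues above a given level is a basic problem of random matrix theory. When the matrix models the Hessian of a random landscape, the number $N_+$ of positive eigenvalues, the index, counts the stable directions. Consider the Gaussian ensembles, with eigenvalue density proportional to $e^{-\beta\sum\lambda_i^2/2}\prod_{i<j}|\lambda_i-\lambda_j|^\beta$. The typical fluctuations of $N_+$ were studied in [1] and the event $N_+=N$ in [2]. Majumdar, Nadal, Scardicchio and Vivo [3] then obtained the full large deviation function from the Coulomb gas of eigenvalues.

The index can be found without any eigenvalue. Let $N_+(k)$ be the index of the top-left $k\times k$ corner. The increment $N_+(k)-N_+(k-1)$ is $1$ if the $k$-th pivot of Gaussian elimination is positive, and $0$ otherwise. Let $\tau_1<\tau_2<\cdots$ be the positions of the positive pivots. The index distribution tells us how many of them lie in $[1,N]$. But where are they? In the landscape picture, we release the coordinates one at a time and ask which ones add a stable direction.

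For $\beta=2$ the answer belongs to the determinantal theory of the Charlier ensemble [4], and we claim nothing new there. Borodin and Olshanski [5] give a closely related duality between unitary ensembles and determinantal processes on the integers. For other $\beta$, the extreme Wishart eigenvalues at a single size have laws given by Jack series [6], and the spectra of successive corners form known Markov chains [7,8]. To our knowledge, the joint law of the indices has not been found for general $\beta$.

In this Letter we show that it is governed by a second Coulomb gas, which lives on the row numbers. We first fix the models. Put $\theta=\beta/2$. For a spectrum $Y$, let $\det Y$, $\operatorname{tr}Y$ and $n(Y)$ be the product, the sum and the number of positive entries, and let $\Delta(Y)=\prod_{i<j}|Y_i-Y_j|$. Below, the $\xi_i$ are independent Gamma$(\theta)$ variables, drawn afresh at every step.

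In the *Wishart model*, fix $t_1,\dots,t_p>0$ and set $Y_0=(-t_1,\dots,-t_p)$. Let $Y_k$ be the spectrum of $\operatorname{diag}(Y_{k-1})+vv^T$, where $v_i=\sqrt{\xi_i}$, and put $N_+(k)=n(Y_k)$. For $\beta=1,2,4$, rotation invariance identifies $N_+(k)$ with the index of the $k$-th corner of $G^*\operatorname{diag}(t_i^{-1})G-1$, where $G$ is a Gaussian matrix with $p$ rows. There are exactly $p$ positive pivots: by Weyl's monotonicity, successive blocks of $p$ steps raise $\min Y_k$ by at least i.i.d. positive amounts.

In the *Gaussian model* [7], the spectrum $\lambda^{(k+1)}$ of the $(k+1)$-th corner consists of the roots of

$$z-\frac{g}{\sqrt\beta}-\frac1\beta\sum_{i=1}^k\frac{\xi_i}{z-\lambda^{(k)}_i}=0,\tag{1}$$

with $g$ a fresh standard normal variable. Each level has the density above, and $\beta=1,2,4$ give the corners of the orthogonal, unitary and symplectic ensembles. Here $N_+(k)=N_+^{\beta}(k;x)$ counts the eigenvalues above a fixed level $x$.

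The gas has the weight

$$W(\ell)=e^{-\sum t_i}\,\varphi_\ell(t)\prod_{i<j}w(\ell_j-\ell_i)\prod_{j=1}^p\frac{\Gamma(\theta)}{\Gamma(j\theta)\,\Gamma(\ell_j+1)},\qquad w(u)=\frac{u\,\Gamma(u+\theta)}{\Gamma(u+1-\theta)}.\tag{2}$$

When all $t_i$ equal $t$, we have $\varphi_\ell(t)=t^{\sum\ell_j-\theta p(p-1)/2}$. In general $\varphi_\ell$ is the Heckman–Opdam function defined after (15). The repulsion $w(u)\sim u^\beta$ is that of the discrete $\beta$-ensembles [9]. For real $a<b$ we use the classical interpolation of a sum [10],

$$\sum_{\ell=a}^{b-1}H(\ell):=\int_a^b dx\int_{-\infty}^{\infty}\frac{\pi\,dy}{2\cosh^2\pi y}\,H\big(x-\tfrac12+iy\big).\tag{3}$$

Our results are the following.

**(i)** *In the Wishart model, for all $\beta>0$, $t_i>0$ and integers $1\le s_1<\dots<s_p$,*

$$P(\tau_1=s_1,\dots,\tau_p=s_p)=\sum_{\ell_1=\theta(s_1-1)}^{\theta s_1-1}\cdots\sum_{\ell_p=\theta(s_p-1)}^{\theta s_p-1}W(\ell).\tag{4}$$

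*For fixed $N$ and $x$, the Gaussian law of $(N_+(k))_{k\le N}$ is the limit of the Wishart law as $p\to\infty$ with all $t_i=\theta(p+x\sqrt{2p})$.*

**(ii)** *If $\beta$ is an even integer, $W$ is a probability distribution on the integer vectors with $\ell_1\ge0$ and $\ell_{j+1}-\ell_j\ge\theta$. In the Wishart model,*

$$(\tau_j)_{j\le p}\overset{d}{=}\big(\lfloor \ell_j/\theta\rfloor+1\big)_{j\le p}.\tag{5}$$

**(iii)** *In the Gaussian model, for every fixed real $x$,*

$$\big(N_+^{4}(k;x)\big)_{k\ge1}\overset{d}{=}\Big(\big\lfloor\tfrac12N_+^{1}(2k+1;\sqrt2\,x)\big\rfloor\Big)_{k\ge1}.\tag{6}$$

*Both laws are determined by the parities $\varepsilon_k=(-1)^{N_+^1(k;x)}$, with $\varepsilon_0=1$. For $0\le k_1<\dots<k_{2r}$,*

$$\langle\varepsilon_{k_1}\cdots\varepsilon_{k_{2r}}\rangle=\operatorname{Pf}\big[C(k_i,k_j)\big]_{i<j},\qquad C(k,l)=1-\int_x^\infty(m_km_l'-m_lm_k')\,dz,\tag{7}$$

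*where $m_0=1$ and, with $H_n$ the Hermite polynomials,*

$$m_k(x)=\langle\varepsilon_k\rangle=1-\frac{2^{3/2-k}}{\Gamma(k/2)}\int_x^\infty H_{k-1}(z)\,e^{-z^2/2}dz.\tag{8}$$

For a single $k$, (6) follows from the classical decimation relation between the two ensembles [11]. The point of (6) is that it holds for all sizes jointly.

We prove (4) in three steps. First, taking a corner and adding a rank-one term can be exchanged, at the price of a six-vertex weight. Second, for $\beta<2$ the resulting vertex model can be summed. Third, the answer continues analytically in $\beta$. Trigonometric relations between signature sectors go back to Oshima and Sekiguchi [12], and a six-vertex model plays a similar role for Hall–Littlewood processes [13].

We begin with the two operations. By the Dixon–Anderson formula [7,14], if the $\zeta_i$ are independent Gamma$(\theta_i)$ variables and the $y_i$ are distinct, the roots $y'$ of $\sum_i\zeta_i/(z-y_i)$ interlace $y$ and have density

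$$\frac{\Gamma(\sum\theta_i)}{\prod\Gamma(\theta_i)}\,\Delta(y')\prod_{i,j}|y_i-y_j'|^{\theta_i-1}\prod_{i<j}|y_i-y_j|^{1-\theta_i-\theta_j}.\tag{9}$$

The corner kernel $\Lambda(Y,dY')$ is the case $\theta_i=\theta$, extended by continuity to repeated entries. One Wishart step has law $e^{\operatorname{tr}Y-\operatorname{tr}Z}K(Y,dZ)$, where [7]

$$K(Y,dZ)=\Gamma(\theta)^{-p}\,\Delta(Z)\,\Delta(Y)^{1-2\theta}\prod_{i,j}|Y_i-Z_j|^{\theta-1}dZ$$

on $Y_1<Z_1<\dots<Y_p<Z_p$.

Let $J_\kappa$ be the Jack polynomial of parameter $1/\theta$, normalized by $J_\kappa(1,\dots,1)=1$. For $Y$ with $p$ distinct positive entries,

$$\int\Lambda(Y,dY')\,(\det Y')^{-p\theta}J_\kappa(1/Y')=(\det Y)^{-(p-1)\theta}J_\kappa(1/Y),\tag{10}$$

$$\int K(Y,dZ)\,(\det Z)^{-A}J_\kappa(1/Z)=\prod_{i=1}^p\frac{\Gamma(A+\kappa_i-i\theta)}{\Gamma(A+\kappa_i-(i-1)\theta)}\,(\det Y)^{\theta-A}J_\kappa(1/Y).\tag{11}$$

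Here $\kappa$ has at most $p-1$ parts in (10), and $A>p\theta$ in (11). Equation (10) is the Okounkov–Olshanski formula $\Lambda J_\kappa=J_\kappa$ [15] after the substitution $y=1/Y$.

Equation (11) is a form of the $Q$-operator relation of [16], and we recall its derivation. Apply $\Lambda J_\kappa=J_\kappa$ to $(y_1,\dots,y_p,0,\dots,0)$, with $m$ zeros. The value of an unnormalized Jack polynomial at $n$ ones is proportional to $\prod_i(\theta(n-i+1))_{\kappa_i}$. Hence the kernel (9), with an extra pole at $0$ of parameter $\gamma=m\theta$, multiplies $J_\kappa$ by

$$\prod_i\frac{(\gamma+\theta(p-i))_{\kappa_i}}{(\gamma+\theta(p-i+1))_{\kappa_i}}.$$

Symmetric polynomials of the roots are polynomials in the Dirichlet variables $\zeta_i/\sum_j\zeta_j$, so their means are rational in $\gamma$. The relation therefore holds for all $\gamma>0$. Inverting the variables and setting $A=\gamma+p\theta$ gives (11).

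Now introduce the weights

$$a(u)=\frac{\Gamma(-u-\theta)}{\Gamma(-u)},\qquad b(u)=\frac{\Gamma(u+1)}{\Gamma(u+1+\theta)},\qquad c(u)=\frac{\sin\pi\theta}{\pi}\,\Gamma(u+1)\Gamma(-u-\theta).$$

For positive $Y$ and real $u<-\theta$, we have the following identity of measures in $Z'$:

$$\int_Z K(Y,dZ)(\det Z)^u\Lambda(Z,dZ')=a(u)(\det Y)^{u+\theta}\int_{Y'}\Lambda(Y,dY')(\det Y')^{-u-2\theta}K(Y',dZ')(\det Z')^{u+\theta}.\tag{12}$$

To see this, integrate both sides against $(\det Z')^{-p\theta}J_\kappa(1/Z')$ and use (10) and (11) with $A=(p-1)\theta-u$. The results agree, since the factor $i=p$ in (11) is $a(u)$. The entries of $1/Z'$ are bounded and the $J_\kappa$ span the symmetric polynomials, so these moments determine the measures.

The main step is to extend (12) to spectra of both signs. Until further notice assume $0<\theta<1$ and $-1<\operatorname{Re}u<-\theta$. The reflection formula gives

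$$a:b:c=-\sin\pi u:-\sin\pi(u+\theta):\sin\pi\theta,\qquad a\,e^{\pm i\pi\theta}=b+c\,e^{\mp i\pi u}.\tag{13}$$

These are the weights of the six-vertex model. For $D,R,R'\in\{0,1\}$ put

$$V_u(D,R,R')=\begin{cases}a(u)&\text{if } D\ne R=R',\\ b(u)&\text{if } D=R=R',\\ c(u)&\text{if } D=R\ne R',\end{cases}$$

and put $V_u=0$ in all other cases. We claim that, for any $Y$ with distinct nonzero entries,

$$\begin{aligned}&\int_Z K(Y,dZ)\,|\det Z|^u\,\mathbf 1\{n(Z)-n(Y)=R'\}\,\Lambda(Z,dZ')\\&\quad=|\det Y|^{u+\theta}\int_{Y'}\Lambda(Y,dY')\,|\det Y'|^{-u-2\theta}K(Y',dZ')\,|\det Z'|^{u+\theta}\,V_u(D,R,R'),\end{aligned}\tag{14}$$

where $D=n(Y)-n(Y')$ and $R=n(Z')-n(Y')$.

By analyticity it suffices to take $u$ real. Fix $Z'$ so that the $2p-1$ entries of $Y$ and $Z'$ are distinct and nonzero. The densities of both sides of (12) are continuous at such a point. They are integrals over products of intervals with disjoint closures, whose finite endpoints are among those entries.

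The kernels are translation invariant. Thus (12) holds for our $Y$, at the level of densities, if each $(\det X)^\gamma$ is replaced by $\prod_i(X_i-z)^\gamma$ with $z<\min Y$. Both sides are holomorphic in $z\notin[\min Y,\infty)$, so they agree there. Let $z\to0$ along the negative imaginary axis. Dominated convergence applies because $u$ and $-u-2\theta$ exceed $-1$, and the integrand decays like $Z_p^{u+\theta-1}$ at infinity.

In the limit, each negative entry raised to the power $\gamma$ contributes a phase $e^{i\pi\gamma}$. After cancelling the common factor $e^{i\pi u(p-n(Y))}$, the left side carries the phase $e^{-i\pi u(n(Z)-n(Y))}$. The right side carries

$$a(u)\,e^{i\pi\theta(1-D-R)}e^{-i\pi uR}=\sum_{R'}V_u(D,R,R')\,e^{-i\pi uR'},$$

by (13). So the two sides of (14) agree after multiplication by $e^{-i\pi uR'}$ and summation over $R'=0,1$. They are real, and $1,e^{-i\pi u}$ are linearly independent over the reals. This proves (14).

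We next iterate (14) over all corners. For $\sigma\in\{0,1\}^p$ define, starting from the value $1$ at $p=0$,

$$\varphi^\sigma_u(Y)=|\det Y|^{u_p}\int\Lambda(Y,dY')\,|\det Y'|^{-u_p-\theta}\,\mathbf 1\{n(Y)-n(Y')=\sigma_p\}\,\varphi^{\sigma_1\dots\sigma_{p-1}}_{u_1\dots u_{p-1}}(Y').\tag{15}$$

This function vanishes unless $n(Y)=\sum\sigma_i$. Multiplying it by $|\det Y|^\gamma$ adds $\gamma$ to every $u_i$.

For positive $Y$, $\sigma=(1,\dots,1)$ and any $\theta>0$, we write it as $\varphi_u(Y)$. It is then an average of $\prod_i d_i^{u_i-\theta(p-i)}$, where the $d_i$ are ratios of successive corner determinants and lie in $[\min Y,\max Y]$. Hence it is entire in $u$ and bounded when $\operatorname{Re}u$ is bounded. It is the Heckman–Opdam function of type A, and in particular is symmetric in $u$ [17].

Apply (14) with $u=u_p$ to (15). The powers of $|\det Z'|$ cancel, and $R$ is determined by $Y'$ and the prescribed signs. Induction on $p$ therefore gives

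$$\int K(Y,dZ)\,\varphi_u^{\sigma'}(Z)=\sum_\sigma\prod_{i=1}^pV_{u_i}(\sigma_i,R_{i-1},R_i)\;\varphi^{\sigma}_{u+\theta}(Y),\qquad R_i=\sum_{j\le i}(\sigma_j'-\sigma_j).\tag{16}$$

Thus one Wishart step acts as one row of a six-vertex model. For real $u$ all terms are nonnegative, so Tonelli's theorem justifies the induction. Iterating (16) from the negative spectrum $Y_0$ gives a finite result. These integrals dominate the corresponding ones with complex $u$.

To use (16), we expand the exponential weight in the functions $\varphi_u$. Put

$$\rho=\frac{\theta(p-1)}2,\qquad \Pi(u)=\prod_{i\ne j}\frac{\Gamma(u_i-u_j+\theta)}{\Gamma(u_i-u_j)},\qquad d\mu=\Delta(Y)^{2\theta}(\det Y)^{-2\rho-1}dY.$$

We quote two facts about positive $Y$. By the Plancherel theorem [18], a symmetric $f\in L^2(\mu)$ with transform $\hat f(y)=\int f\varphi_{\rho-iy}\,d\mu$ equals a constant times $\int\hat f(y)\varphi_{\rho+iy}\Pi(iy)\,dy$. By the Laplace formula [19], for $\operatorname{Re}u_i>0$,

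$$\int e^{-\operatorname{tr}Y}\varphi_u(Y)\,\Delta(Y)^{2\theta}(\det Y)^{-1}dY=\text{const}\cdot\prod_i\Gamma(u_i).$$

Take $f=e^{-\operatorname{tr}Y}(\det Y)^{\rho+(1+\theta)/2}$. Both sides of the inversion formula are continuous, and we get

$$e^{-\operatorname{tr}Y}=\text{const}\int_{\operatorname{Re}u_i=-(1+\theta)/2}\varphi_u(Y)\,\Pi(u)\prod_i\Gamma(-u_i)\,du.\tag{17}$$

These constants depend only on $p$ and $\theta$.

Fix $N\ge s_p$, so that $Y_N$ is positive on the event $\tau=s$. Each use of (16) shifts $u$ by $\theta$, which would take it out of the allowed strip. We compensate by studying

$$\mathcal Z(\alpha)=\Big\langle\mathbf 1\{\tau=s\}\prod_{k=1}^{N-1}|\det Y_k|^{\alpha-\theta}\Big\rangle,$$

first for small real $\alpha$. The probability we want is $\mathcal Z(\theta)$.

Put $\eta_k=\alpha(N-k)$. The law of the path is $e^{-\sum t_i-\operatorname{tr}Y_N}\prod_kK(Y_{k-1},dY_k)$. Insert (17) and apply (16) $N$ times. The integrals may be exchanged because $\Pi$ grows polynomially and the gamma functions decay exponentially. In this way $\varphi_u(Y_N)$ is replaced by $F_s(u)\,\varphi_{u+\eta_1+\theta}(t)$.

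Here $F_s$ is the six-vertex partition function with $p$ columns, $N$ rows and parameter $u_i+\eta_k$ at vertex $(i,k)$. Every column starts with $D=0$ and ends with $D=1$. Every row starts with $R=0$, and the rows ending with $R=1$ are $s_1,\dots,s_p$. The coordinate Bethe ansatz for the inhomogeneous model [20] evaluates it:

$$F_s(u)=\sum_{\text{permutations of }u}\ \prod_{i<j}\frac{\sin\pi(u_j-u_i-\theta)}{\sin\pi(u_j-u_i)}\prod_j\psi_{s_j}(u_j),$$

$$\psi_s(u)=\prod_{k<s}b(u+\eta_k)\cdot c(u+\eta_s)\cdot\prod_{k>s}a(u+\eta_k).$$

By the reflection formula, the Bethe factor times the Plancherel density $\Pi(u)$ is exactly $\prod_{i<j}w(u_j-u_i)$. This is the origin of the Coulomb repulsion in (2). All permutations contribute equally to the integral, so

$$\mathcal Z(\alpha)=\text{const}\cdot e^{-\sum t_i}\int\varphi_{u+\eta_1+\theta}(t)\prod_{i<j}w(u_j-u_i)\prod_j\Gamma(-u_j)\psi_{s_j}(u_j)\,du.\tag{18}$$

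We now continue to $\alpha=\theta$. For small $\alpha$, move the contours to $u_j=z_j-\eta_{s_j}$ with $\operatorname{Re}z_j=-(1+\theta)/2$. No pole meets these contours for any $\alpha\ge0$. Indeed, the arguments of $b$ have real part above $-1$, those of $a$ have real part below $-\theta$, and the argument of $c$ is $z_j$. Also $\operatorname{Re}u_j<0$, and $\operatorname{Re}(u_j-u_i)\ge0$ for $i<j$. By Stirling's formula, the integral is therefore holomorphic near $[0,\theta]$.

The average $\mathcal Z(\alpha)$ is finite at some $\alpha=-\delta<0$ and at $\alpha=\theta$. By domination it is holomorphic for $-\delta<\operatorname{Re}\alpha<\theta$ and continuous at $\theta$. So (18) holds at $\alpha=\theta$, on the moved contours.

At that point set $\ell=u+\theta N$. The products in $\psi_s$ telescope, giving $\Gamma(-u)\psi_s(u)=q_s(\ell)/\Gamma(\ell+1)$, where

$$q_s(\ell)=\frac{\pi\sin\pi\theta}{\sin\pi(\ell-\theta s)\,\sin\pi(\ell-\theta s+\theta)}=\int_{\theta(s-1)}^{\theta s}\frac{\pi^2\,dx}{\sin^2\pi(\ell-x)}.\tag{19}$$

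We have shown that

$$P(\tau=s)=B\int_{\operatorname{Re}\ell_j=\theta s_j-(1+\theta)/2}W(\ell)\prod_jq_{s_j}(\ell_j)\frac{d\ell_j}{2\pi i},\tag{20}$$

with $B$ depending only on $p$ and $\theta$. We assumed the $t_i$ distinct, but both sides are continuous in them, since $\det Y_k\neq0$ almost surely.

To find $B$, take $s_j=j$ and $t_i=t\to0$. The left side tends to $1$. On the right, move $\ell_p,\dots,\ell_1$, in this order, to the lines $\operatorname{Re}\ell_j=\theta(j-1)+\theta/2$. Each crosses only the pole of $q_j$ at $\theta(j-1)$, of residue $-1$. The term with all $p$ residues is $W(0,\theta,\dots,(p-1)\theta)=e^{-pt}$, and the other terms are $O(t^{\theta/2})$. Hence $B=1$. Inserting the integral (19) in (20) and moving each contour to $\operatorname{Re}\ell_j=x_j-\frac12$ gives (4) for $\theta<1$.

The restriction on $\theta$ is now easy to lift. The event $\tau=s$ is a fixed set in the space of the variables $\xi$, whose density is holomorphic in $\operatorname{Re}\theta>0$. So the left side of (4) is holomorphic there, and the same argument applies to $\varphi_\ell(t)$. On the right, put $x_j=\theta r_j$ with $r_j\in[s_j-1,s_j]$. The arguments of $\Gamma(\ell_j-\ell_i+\theta)$ have positive real part. Moreover, $W$ grows at most like a polynomial times $e^{\pi\sum|y_j|/2}$, locally uniformly in $\theta$. The right side is thus holomorphic too, and (4) holds for all $\beta>0$.

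For the Gaussian limit take all $t_i=t$. For $k<p$, the spectrum $Y_k+t$ consists of $p-k$ zeros and $k$ positive entries $\lambda_i$. The next positive entries are the roots of

$$z-\xi_0-\sum_{i\le k}\xi_i-\sum_{i\le k}\frac{\xi_i\lambda_i}{z-\lambda_i}=0,$$

where $\xi_0$ is Gamma$(\theta(p-k))$. Rescale $z$ and the $\lambda_i$ by $z=\theta(p+z'\sqrt{2p})$. By the central limit theorem for $\xi_0$, this equation tends to (1). By induction the first $N$ spectra converge jointly in law. Their limits avoid $x$ almost surely, so the counts converge, even if $x$ is replaced by $x+o(1)$. This completes (i).

For integer $\theta$, the function $w$ is a polynomial and $W$ is entire. If $\mathcal H$ is a primitive of an entire function $H$ with the growth above, then (3) with $b=a+1$ is the residue of $\pi^2\mathcal H(\ell)/\sin^2\pi(\ell-a)$ at $a$, namely $H(a)$. So the sums in (4) are ordinary sums. Since $w$ vanishes at $1,\dots,\theta-1$ and is positive at larger integers, (ii) follows.

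As a check, take $\beta=4$, $p=2$ and $t_1=t_2=t$. Summing (2) over $\ell_1\in\{0,1\}$ and over $\ell_2$ gives $e^{-t}(1+t+t^2/2+t^3/6)$. This is indeed $P(\tau_1=1)=P(\xi_1+\xi_2>t)$.

We turn to (iii). Take $\beta=1$ and $t_i=t=y^2$. Let $G_k$ be the probability that a Gamma$(k/2)$ variable is below $t$, with $G_0=1$. For $p=1$, the probability (4) is $f_s=G_{s-1}-G_s$. For general $p$ we have $\prod_{i<j} w(\ell_j-\ell_i)=\det[\ell_j^{\,i-1}]$, and a factor $\ell$ acts on $t^\ell$ as $t\partial_t$. So (4) becomes a Wronskian in $y$:

$$P(\tau=s)=\text{const}\cdot e^{-pt}\,t^{-p(p-1)/4}\det\big[(t\partial_t)^{i-1}(e^tf_{s_j})\big]=\Omega_p^{-1}\operatorname{Wr}(f_{s_1},\dots,f_{s_p}),\tag{21}$$

where $\Omega_p>0$ does not depend on $y$.

Use (21) with $2p+1$ degrees of freedom. Fix $\tau_{2j}=n_j$ and sum over the odd-numbered positions. The sums telescope, and column operations leave

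$$\operatorname{Wr}(1,G_{n_1-1},G_{n_1},\dots,G_{n_p-1},G_{n_p}).$$

Now $\partial_yG_k=2y^{k-1}e^{-y^2}/\Gamma(k/2)$, and a Wronskian of monomials is a monomial times the Vandermonde determinant of the exponents. By the duplication formula, the law of $(n_j)$ is therefore proportional to

$$\prod_{i<j}(n_j-n_i)^2\big((n_j-n_i)^2-1\big)\prod_j\frac{(2t)^{n_j-2}}{(n_j-2)!}.$$

This is the gas (2) with $\beta=4$, level $2t$ and $\ell_j=n_j-2$. By (5), the positive pivots for $\beta=4$ are distributed as $(\lfloor n_j/2\rfloor)_j$. The number of these up to $k$ is $\lfloor N_+(2k+1)/2\rfloor$. With $2t=2(p+x\sqrt{2p})$, the Gaussian limit gives (6).

It remains to prove (7) and (8). Differentiating $m_k=\langle\prod_i\operatorname{sgn}(x-\lambda_i)\rangle$ under the eigenvalue density, whose normalization is Mehta's integral [14], gives

$$m_k'(x)=\frac{\sqrt2\,e^{-x^2/2}}{\Gamma(k/2)}\,\big\langle\det(x-\lambda^{(k-1)})\big\rangle.$$

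The last average is $2^{1-k}H_{k-1}(x)$, which yields (8).

For (7) we use de Bruijn's method [21]. A similar rule for signs of determinants is known in the real Ginibre ensemble [22]. Define a skew pairing on integers $k\ge0$ and summable sequences by $(k,l)=1$ for $k<l$ and

$$(k,f)=\sum_s\operatorname{sgn}\big(s-k-\tfrac12\big)f(s),\qquad(f,g)=\sum_{s,s'}\operatorname{sgn}(s'-s)f(s)g(s').$$

Put $h_i(s)=\partial_y^{i-1}f_s$. In the Wishart model, for $k_1<\dots<k_r$ and $r+p$ even, (21) gives

$$\Omega_p\langle\varepsilon_{k_1}\cdots\varepsilon_{k_r}\rangle=\operatorname{Pf}(k_1,\dots,k_r,h_1,\dots,h_p).\tag{22}$$

Indeed, by multilinearity it suffices to check this when the $h_i$ are point masses. It then reads $\operatorname{Pf}[\operatorname{sgn}(z_j-z_i)]=\prod_{i<j}\operatorname{sgn}(z_j-z_i)$. For even $p$, taking the Schur complement of the $h$ block in (22) gives the Pfaffian rule in (7), with $C_p(k,l)=\langle\varepsilon_k\varepsilon_l\rangle$.

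To compute $C_p$, write $[\,\cdots]=\operatorname{Pf}(h_1,\dots,h_{p-1},\cdots)$, $e=h_p$ and $e'=h_{p+1}$. The identity for overlapping Pfaffians [23] reads

$$[e][e',k,l]-[e'][e,k,l]+[k][e,e',l]-[l][e,e',k]=0.$$

Here $[e]=\Omega_p$, $[e']=\partial_y\Omega_p=0$ and $[e',k,l]=\Omega_p\partial_yC_p(k,l)$. Let $m_k^{(p)}$ denote the Wishart mean of $\varepsilon_k$. Then

$$\Omega_p^2\,\partial_yC_p(k,l)=\Omega_{p-1}\Omega_{p+1}\big(m_l^{(p-1)}m_k^{(p+1)}-m_k^{(p-1)}m_l^{(p+1)}\big).$$

The case $k=0$ expresses $m_l^{(p+1)}$ through $m_l^{(p-1)}$ and $\partial_ym_l^{(p)}$. Substituting it back gives

$$\partial_yC_p(k,l)=m_k^{(p-1)}\partial_ym_l^{(p)}-m_l^{(p-1)}\partial_ym_k^{(p)}.$$

Integrate from $y=\infty$, where $C_p=1$. Each $m_k^{(p)}$ is a fixed affine combination of the distribution functions of the $k$ largest eigenvalues. In the Gaussian scaling these converge weakly to continuous distribution functions, hence uniformly. The Stieltjes integrals therefore converge, and (7) follows.

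For example, at $x=0$ we find $C(0,2)=1-\sqrt2$ and $C(1,3)=1-4/\pi$. The first three orthogonal pivots then have signs $\epsilon_1,\epsilon_2,\epsilon_3$ with probability

$$\tfrac18\big[1+C(0,2)\,\epsilon_1\epsilon_2+C(1,3)\,\epsilon_2\epsilon_3-C(0,2)C(1,3)\,\epsilon_1\epsilon_3\big].$$

Three plus signs give $(\pi-2\sqrt2)/4\pi$, the known probability that a $3\times3$ matrix from this ensemble is positive definite.

Two questions remain open. For Gaussian ensembles with $\beta\ne1,2,4$ we have obtained the law only as a limit of (4), and a closed form would be desirable. Also, Forrester's decimation relation [24] connects $\beta=2/n$ with $\beta=2n$ at a single size. It suggests that every $n$-th positive pivot at $\beta=2/n$ forms the lattice gas (2) at $\beta=2n$. We have proved this for $n=2$ and equal $t_i$.

---

[1] A. Cavagna, J. P. Garrahan and I. Giardina, Phys. Rev. B **61**, 3960 (2000).

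[2] D. S. Dean and S. N. Majumdar, Phys. Rev. Lett. **97**, 160201 (2006).

[3] S. N. Majumdar, C. Nadal, A. Scardicchio and P. Vivo, Phys. Rev. Lett. **103**, 220603 (2009).

[4] K. Johansson, Ann. of Math. **153**, 259 (2001); W. König, N. O'Connell and S. Roch, Electron. J. Probab. **7**, no. 5 (2002).

[5] A. Borodin and G. Olshanski, *The ASEP and determinantal point processes*, arXiv:1608.01564, Theorem 3.7.

[6] A. Dubbs, A. Edelman, P. Koev and P. Venkataramana, J. Math. Phys. **54**, 083507 (2013).

[7] P. J. Forrester and E. M. Rains, Probab. Theory Relat. Fields **131**, 1 (2005).

[8] V. Gorin and M. Shkolnikov, arXiv:1401.5595; J. Najnudel and B. Virág, arXiv:1904.00848.

[9] A. Borodin, V. Gorin and A. Guionnet, Publ. Math. IHÉS **125**, 1 (2017).

[10] N. E. Nörlund, *Vorlesungen über Differenzenrechnung* (Springer, 1924).

[11] M. L. Mehta and F. J. Dyson, J. Math. Phys. **4**, 713 (1963); P. J. Forrester and E. M. Rains, MSRI Publ. **40**, 171 (2001).

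[12] T. Oshima and J. Sekiguchi, Invent. Math. **57**, 1 (1980).

[13] A. Borodin, A. Bufetov and M. Wheeler, arXiv:1611.09486.

[14] P. J. Forrester, *Log-Gases and Random Matrices* (Princeton University Press, 2010), Chap. 4.

[15] A. Okounkov and G. Olshanski, Math. Res. Lett. **4**, 69 (1997).

[16] V. B. Kuznetsov, V. V. Mangazeev and E. K. Sklyanin, Indag. Math. **14**, 451 (2003).

[17] A. Borodin and V. Gorin, Comm. Pure Appl. Math. **68**, 1774 (2015), Appendix; Y. Sun, Adv. Math. **289**, 1157 (2016).

[18] E. M. Opdam, Acta Math. **175**, 75 (1995).

[19] D. Brennecken and M. Rösler, Trans. Amer. Math. Soc. **376**, 2419 (2023).

[20] A. A. Ovchinnikov, Phys. Lett. A **374**, 1311 (2010); A. Borodin and L. Petrov, Selecta Math. **24**, 751 (2018).

[21] N. G. de Bruijn, J. Indian Math. Soc. **19**, 133 (1955).

[22] R. Tribe and O. Zaboronski, J. Math. Phys. **55**, 063304 (2014).

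[23] D. E. Knuth, Electron. J. Combin. **3**(2), R5 (1996).

[24] P. J. Forrester, arXiv:0711.1914.
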